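\documentclass[11pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LaPS}{\textsf{LaPS}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Price of Joint Differential Privacy in\\ Online Multi-Resource Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posted prices let a network operator sell slices online without asking tenants for their valuations. However, prices that follow the utilization tell later tenants what earlier ones have rented. We determine how much welfare it costs to close this leak. Tenants arrive in an adversarial sequence fixed in advance. Each wants one bundle of the $C$ resources, and none wants more than a $1/B$ fraction of any resource. We prove that under $(\eps,\delta)$-joint differential privacy the optimal competitive ratio is
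\[
\Theta(\log C)\cdot 2^{\Theta(\lambda)},\qquad \lambda=\min\Big\{\frac{\log C}{\log(\eps B)},\ \sqrt{\log C}\Big\}.
\]
This holds for large $C$ when $\eps\le1$, $\eps B\ge\log^2C$, the horizon and $1/\delta$ lie between $BC$ and a polynomial in $C$, and the value densities span a polynomial range. Without privacy, the ratio is $\Theta(\log C)$ throughout this regime. So a private algorithm needs polynomial capacity to keep the logarithmic ratio, and at polylogarithmic capacity privacy costs a factor $2^{\Theta(\sqrt{\log C})}$. The lower bound covers all online algorithms, even when all values are equal. The upper bound is attained by a take-it-or-leave-it mechanism whose entire price history is differentially private.
\end{abstract}

\section{Introduction}\label{sec1}

In network slicing, a mobile virtual network operator (MVNO) rents parts of a shared infrastructure to tenants. A slice occupies many resources at once, since every link and every server it touches has its own capacity. Requests come one at a time, and a contract cannot be withdrawn. The tenants are often competitors, so the size and location of a slice are commercially sensitive.

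Zhao et al.\ \cite{dpos} asked for a slicing algorithm that is online, decentralized and privacy-preserving, and that has the best possible competitive ratio. Their algorithm \textsf{DPoS} builds on \cite{tan}. It posts, for each of the $C$ resources, a price that grows exponentially with the utilization. Prices of this kind have ratio $O(\log(C\theta))$, where $\theta$ is the spread of the value densities. They only require the capacity $B$, measured in units of the largest demand, to be $\Omega(\log(C\theta))$ \cite{aap,bn}.

The privacy of \textsf{DPoS} consists in what is never transmitted: valuations stay with the tenants, and tenants exchange no messages. The prices still carry information. Above a threshold, the price of a resource determines its utilization. The tenants arriving just before and just after a competitor can therefore compare prices and recover exactly what the competitor rented. The standard way to exclude such inferences is \emph{joint differential privacy} \cite{dmns,kpru}. It asks that the outcomes of all other tenants, taken together, depend very little on any one tenant.

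This makes the question of \cite{dpos} precise: \emph{can a jointly private online algorithm be as competitive as a non-private one?} The published algorithms for dense bundles add noise to every resource, and so need $B$ of order at least $\sqrt C$ \cite{hhrw,hz18,hz19,ppoa}. The lower bound of that order in \cite{hz18} concerns near-optimal offline allocation among agents with exponentially many acceptable bundles. It does not apply to tenants who want a single slice. We know of no earlier result that rules out a private $O(\log C)$-competitive algorithm for such tenants at polylogarithmic capacity.

We show that no such algorithm exists, and we determine the trade-off up to constants in the exponent. Let $(\eps,\delta)$ be the privacy parameters, with $\eps\le 1$, and put
\begin{equation}\label{lambda}
b=\eps B,\qquad \lambda=\min\Big\{\frac{\log C}{\log b},\ \sqrt{\log C}\Big\}.
\end{equation}
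The contributions are the following.
\begin{itemize}
\item \emph{A lower bound for all algorithms.} Let $b\ge2$ and $\delta\le1/(BC)$. Every jointly private online algorithm has competitive ratio at least $\frac1{64}\,2^{\lambda/30}\log C$ on sequences of at most $BC$ tenants with equal values (Theorem \ref{thm:lower}). The proof shows that any pattern of resource sharing can be planted in a larger instance so that a private algorithm treats the planted tenants like the others.
\item \emph{A matching mechanism.} We give a posted-price mechanism, \LaPS, that is jointly private and never exceeds a capacity. Its ratio is $O(\log(C\theta))\cdot2^{O(\lambda)}$ on every fixed sequence of $N$ tenants, provided that $b$ and $2^{\sqrt{\log C}}$ are both at least $4\ln(16NC/\delta)$ (Theorem \ref{thm:upper}).
\item \emph{The capacity thresholds.} Under both sets of assumptions and for polynomially bounded $\theta$, a ratio $O(\log C)$ is attainable if and only if $b\ge C^{\Omega(1)}$. A polylogarithmic ratio is attainable if and only if $b\ge C^{\Omega(1/\log\log C)}$. For $b\le2^{\sqrt{\log C}}$ the optimal ratio is $2^{\Theta(\sqrt{\log C})}$ (Theorem \ref{thm:main}).
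\end{itemize}
In the classical theory, finite capacity costs a factor $C^{\Theta(1/B)}$ \cite{bgn}. For $b\ge2^{\sqrt{\log C}}$ our factor is $C^{\Theta(1/\log b)}$. In this sense privacy replaces the capacity by its logarithm.

Sec.\ \ref{sec2} sets up the model and Sec.\ \ref{sec3} describes \LaPS. Sec.\ \ref{sec4} proves both bounds. The lower bound, in Sec.\ \ref{sec:lower}, does not depend on the mechanism. Sec.\ \ref{sec5} discusses earlier work, and Sec.\ \ref{sec6} lists what remains open.

\section{Problem Formulation}\label{sec2}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. There are $C\ge4$ resources, each of capacity $1$, and $N$ rounds. The tenant of round $n$ has a \emph{type} $(v_n,d_n)$, consisting of a value and a demand vector $d_n\in[0,1/B]^C$. Here $B$ is a positive integer. The \emph{size} of the tenant is $s_n=\max_cd_n^c$, and we assume
\begin{equation}\label{density}
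s_n\le v_n\le\theta s_n .
\end{equation}
The \emph{null} type $(0,0)$ stands for a round in which nobody arrives. The numbers $C,B,N,\theta$ are public. If the MVNO has linear costs, as in \cite{dpos}, it adds them to every quote, and $v_n$ denotes the value net of cost.

In \cite{dpos} the density $v_n/d_n^c$ is bounded for \emph{every} requested resource $c$. Our mechanism needs only \eqref{density}. In our hard instances, $v_n/d_n^c=1$ for every requested resource. The results therefore hold under either convention.

\begin{table}[htbp]
\centering
\caption{Main notation.}
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$C$, $N$ & Numbers of resources and of rounds\\
$1/B$, $\theta$ & Largest demand, spread of the value densities\\
$b$, $\lambda$ & Effective capacity and exponent, see \eqref{lambda}\\
$v_n$, $d_n$, $s_n$ & Value, demand and size of tenant $n$\\
$\kappa$, $Q$, $h$, $\rho$, $A$ & Parameters of \LaPS, see \eqref{kappa} and \eqref{params}\\
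$a_n$, $\sigma_n$, $\gamma_n$ & Shape, booked size and normalized quote of buyer $n$\\
$y^r$, $p^r$, $w^r$ & Load, posted price and nominal price of ledger $r$\\
\bottomrule
\end{tabular}
\end{table}

Let $x_n\in\{0,1\}$ indicate that tenant $n$ is served. The offline welfare problem is
\[
\mathcal P:\qquad \max_{x\in\{0,1\}^N}\ \sum_{n}v_nx_n\qquad\text{s.t.}\quad\sum_nd_n^cx_n\le1\quad\text{for all }c\in[C].
\]
An \emph{online algorithm} fixes $x_n$ irrevocably in round $n$, using only its random coins and the types of tenants $1,\dots,n$. Unless we say otherwise, it must satisfy the constraints of $\mathcal P$ with probability one.

Throughout, $0<\eps\le1$ and $0\le\delta<1$. Random variables $Y$ and $Y'$ are \emph{$(\eps,\delta)$-close} if $\Pr[Y\in E]\le e^\eps\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged.

\begin{definition}[\cite{kpru}]
An algorithm is \emph{$(\eps,\delta)$-jointly private} if, whenever two arrival sequences differ only in the type of tenant $n$, the two resulting vectors $(x_i)_{i\ne n}$ are $(\eps,\delta)$-close.
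\end{definition}

The lower bound uses only this definition. For \LaPS\ the guarantee is stronger, since it also covers all posted prices and the payments of the other tenants. As in \cite{dpos}, the MVNO sees the demands of the tenants who accept its offers, and no value is ever sent to it.

\section{Algorithm Design}\label{sec3}

This section presents the \textbf{La}yered \textbf{P}rivate \textbf{S}licing mechanism, \LaPS. Here and in Sec.\ \ref{sec:upper} we assume
\begin{equation}\label{assume}
\Lambda:=4\ln\frac{16NC}{\delta}\ \le\ \min\big\{b,\ 2^{\sqrt{\log C}}\big\}.
\end{equation}
The parameters are
\begin{gather}
\kappa=\max\Big\{16,\ \big\lceil\sqrt{\log C}\big\rceil,\ \min\big\{\lceil\log C\rceil,\lfloor\tfrac1{17}\log b\rfloor\big\}\Big\},\label{kappa}\\
Q=2^\kappa,\qquad h=\Big\lceil\frac{\log C}{\kappa}\Big\rceil,\qquad\rho=\min\Big\{1,\frac b{Q^{17}}\Big\},\qquad A=\kappa\,2^{3h+13}.\label{params}
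\end{gather}
Directly from the definitions,
\begin{equation}\label{facts}
1\le h\le\kappa,\qquad C\le Q^h,\qquad A\le Q^5/8,\qquad\rho/B\le\eps Q^{-17},\qquad Q\ge\Lambda .
\end{equation}

\subsection{The Primal-Dual Approach}

Before the first round, the MVNO draws a public reserve price $\nu$ uniformly from $\{1,Q,\dots,Q^{G-1}\}$, where $G=1+\lfloor(\log\theta)/\kappa\rfloor$. It maintains a public vector $p\in\mathbb R_{\ge0}^C$ that never decreases. The quote for a demand $d$ of size $s>0$ is
\begin{equation}\label{quote}
\pi(d)=\begin{cases}\nu\max\{s,\ip pd\}&\text{if }\ip pd\le Qs,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
A non-null tenant is a \emph{buyer} if its value is at least its quote. As usual \cite{bn}, the final prices serve as a dual solution. Fix an optimal solution of $\mathcal P$, and let $\Theta_\nu$ be the total value of its non-null tenants with $\nu\le v_n/s_n<\nu Q$. The $G$ numbers $\Theta_\nu$ add up to the optimum.

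\begin{proposition}\label{prop:dual}
Let $U$ be the total value of the buyers and $p$ the final price vector. Then $\Theta_\nu\le U+\nu\|p\|_1$.
\end{proposition}
\begin{proof}
Consider a tenant counted in $\Theta_\nu$ that is not a buyer. In both cases of \eqref{quote}, $v_n<\nu\ip p{d_n}$ held when it arrived, so this also holds at the end. The demands of these tenants sum to at most $1$ on every resource. Their values therefore sum to at most $\nu\|p\|_1$.
\end{proof}

We thus need prices that have a small sum, prevent overload, and reveal little about any buyer.

\subsection{The \LaPS\ Algorithm}

For a non-null tenant put $a_n=d_n/s_n\in[0,1]^C$ and $\sigma_n=\rho s_n$. The MVNO \emph{books} the load $\sigma_na_n=\rho d_n$ for each buyer, and serves the buyer with probability $\rho$. This lottery matters only at small capacity: if $b\ge Q^{17}$ then $\rho=1$.

The price vector is a sum $p=p^0+\dots+p^h$ over $h+1$ \emph{ledgers}, all initially zero. At any moment, the \emph{rank} of a buyer $n$ is the least $r\in\{0,\dots,h\}$ with
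\begin{equation}\label{rank}
\ip{a_n}{p^r}\le Q^8,
\end{equation}
and is $h+1$ if there is no such $r$. A new buyer has rank $0$, and ranks never decrease. Let $y^r\in\mathbb R^C$ be the total booked load of the buyers whose current rank is $r$. Round $n$ proceeds as follows.

\begin{enumerate}
\item The MVNO posts $p$.
\item Tenant $n$ computes \eqref{quote}. If it is a buyer, it sends $d_n$ to the MVNO.
\item If a demand was received, the MVNO books it and tosses a coin with success probability $\rho$. On success, and if the slice fits into the remaining capacity, the tenant is served and pays its quote. The booking stands in every case.
\item Whether or not a demand was received, the MVNO updates the prices by the rule of Sec.\ \ref{sec:rule}.
\end{enumerate}

\subsection{The Dynamic Pricing Rule}\label{sec:rule}

Ledger $r$ imitates the monomial price $(y_c^r/L_r)^\kappa$. Define
\[
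L_r=2^{r-2h-6},\qquad\tau_{r,j}=L_r2^{j/\kappa}\quad(j\in\mathbb Z).
\]
There is one \emph{sensor} $(r,c,j)$ for each ledger $r$, each resource $c$, and each integer level $j$ with $-\kappa h\le j\le\kappa(2h+7)$. Since $h\le\kappa$ and $\kappa\ge16$, there are at most $CQ$ sensors. Each of them \emph{trips} at most once.

In step 4, every sensor that has not yet tripped is tested once. The tests follow a fixed order in which $r$ is non-decreasing. A test of $(r,c,j)$ has two steps.
\begin{enumerate}
\item[(a)] Draw fresh logistic noise $\xi$, with $\Pr[\xi\le z]=1/(1+e^{-Q^6z})$. The sensor trips if $y_c^r+\xi\ge\tau_{r,j}$.
\item[(b)] If it trips, then with probability $\min\{1,2^jQ\}$ add $\max\{2^j,1/Q\}$ to $p_c^r$. Recompute all ranks and ledger loads immediately.
\end{enumerate}
The expected increase in (b) is $2^j$. For the analysis, let the \emph{nominal price} $w_c^r$ be the sum of $2^j$ over the tripped sensors $(r,c,j)$.

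The design has the following logic. Small price increases are rounded at random, so most trips leave no public trace. A buyer loses privacy mainly through visible trips on its own resources, and rule \eqref{rank} removes it from a ledger after a bounded number of them, as in \cite{kms}. Its slice still occupies the network, so a later ledger takes it over. We will see that the total price shrinks by a factor of about $Q$ from one ledger to the next, so $h+1$ ledgers suffice. Each ledger must have room for everything that the earlier ones may hand over. This is why $L_r$ doubles, at a total cost of $2^{O(h)}$.

\section{Theoretical Analysis}\label{sec4}

\begin{definition}
The \emph{competitive ratio} of an online algorithm is the least $\alpha$ such that, for every fixed arrival sequence, the optimum of $\mathcal P$ is at most $\alpha\,\E\sum_nv_nx_n$. We write $\alpha^\star$ for the infimum of this ratio over all $(\eps,\delta)$-jointly private online algorithms.
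\end{definition}

We first analyze \LaPS, then prove the lower bound, and finally combine the two.

\subsection{The Guarantee of \LaPS}\label{sec:upper}

Fix the arrival sequence and the reserve price $\nu$. We use a standard martingale bound.

\begin{proposition}\label{prop:mart}
Let $Z_1,Z_2,\dots\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\mu_2,\dots$, and let $x>0$. Each of the following statements holds with probability at least $1-e^{-x}$:
\[
\sum_{i\le t}\mu_i\le2\sum_{i\le t}Z_i+2x\ \text{ for all }t;\qquad\qquad\sum_{i\le t}Z_i\le2\sum_{i\le t}\mu_i+x\ \text{ for all }t.
\]
\end{proposition}
\begin{proof}
On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum_{i\le t}(\mu_i/2-Z_i)$ and $\exp\sum_{i\le t}(Z_i-2\mu_i)$ are non-negative supermartingales that start at $1$. Apply Ville's maximal inequality.
\end{proof}

The privacy argument is a version of individual charging \cite{glmrt,kms}.

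\begin{proposition}\label{prop:priv}
If two arrival sequences differ in one type, their price histories are $(\eps,\delta/3)$-close.
\end{proposition}
\begin{proof}
We show that making a non-null tenant $n$ null gives $(\eps/2,\delta/8)$-close histories. Two such steps prove the claim, because $(1+e^{1/2})/8<1/3$.

Toss the coins of step (b) in advance and condition on them. Call a sensor \emph{active} if its coin says that the price will be raised. The other sensors never affect prices or ranks. Let $\omega=(\omega_1,\omega_2,\dots)$ list the outcomes of the tests of active sensors, with $1$ denoting a trip. A prefix of $\omega$ determines the prices so far and the next test. It also determines, for any given type arriving in any given round, whether that type has bought and what its rank is. Let $P$ and $P'$ be the laws of $\omega$ when tenant $n$ is present and null, respectively.

Suppose that test $i$ concerns sensor $(r,c,j)$. Put $u_i=a_n^c$ if tenant $n$, when present, is at that moment a buyer of rank $r$. Otherwise put $u_i=0$. This is a function of $\omega_1,\dots,\omega_{i-1}$. Given this prefix, the loads $y_c^r$ in the two executions differ by exactly $\sigma_nu_i$. The trip probabilities $\mu_i$ under $P$ and $\mu_i'$ under $P'$ therefore satisfy
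\[
\frac{\mu_i}{1-\mu_i}=e^{\zeta u_i}\,\frac{\mu_i'}{1-\mu_i'},\qquad\text{where }\zeta=Q^6\sigma_n\le\eps Q^{-11}.
\]
It follows that
\begin{equation}\label{odds}
1\le\frac{\mu_i}{\mu_i'}\le e^{\zeta u_i},\qquad1\le\frac{1-\mu_i'}{1-\mu_i}=1+\mu_i'(e^{\zeta u_i}-1)\le e^{2\zeta u_i\mu_i'}.
\end{equation}
A trip at test $i$ raises $\ip{a_n}{p^r}$ by at least $u_i/Q$. Moreover, $u_i>0$ requires $\ip{a_n}{p^r}\le Q^8$ before the test. So every $\omega$ satisfies
\[
\sum_iu_i\omega_i\le(h+1)(Q^9+1)\le Q^{10}.
\]
By \eqref{odds}, $P(\omega)\le e^{\zeta Q^{10}}P'(\omega)\le e^{\eps/2}P'(\omega)$ for every $\omega$.

For the other direction, apply Proposition \ref{prop:mart} under $P'$ to $Z_i=u_i\omega_i$, with $x=Q$. Outside an event of $P'$-probability at most $e^{-Q}\le\delta/8$, we have $\sum_iu_i\mu_i'\le4Q^{10}$. For such $\omega$, \eqref{odds} gives $P'(\omega)\le e^{8\zeta Q^{10}}P(\omega)\le e^{\eps/2}P(\omega)$. Averaging over the coins completes the proof.
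\end{proof}

Let $\cE$ be the event that all noises satisfy $|\xi|\le Q^{-5}$ and that, at all times, for every ledger $r$ and every non-null tenant $n$,
\begin{equation}\label{good}
\ip{a_n}{w^r}\le2\ip{a_n}{p^r}+1,\qquad\|p^r\|_1\le2\|w^r\|_1+1.
\end{equation}

\begin{proposition}\label{prop:good}
$\Pr[\cE]\ge1-\delta/16$.
\end{proposition}
\begin{proof}
There are at most $NCQ$ noises, and each is too large with probability at most $2e^{-Q}$. A trip with $2^jQ\ge1$ adds the same amount to $w^r$ and to $p^r$. Any other trip adds $\chi/Q$ to $p_c^r$ and $(\E\chi)/Q$ to $w_c^r$, where $\chi\in\{0,1\}$ is a fresh coin. Apply Proposition \ref{prop:mart} to these trips of ledger $r$, with $x=Q/2$. Take $Z=a_n^c\chi$ for the first inequality of \eqref{good} and $Z=\chi$ for the second. Here we use that $a_n$ is fixed in advance. By \eqref{facts}, the total failure probability is at most
\[
2NCQe^{-Q}+(N+1)(h+1)e^{-Q/2}\le NCe^{-Q/4}\le\delta/16.\qedhere
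\]
\end{proof}

The main difficulty is that a buyer may enter a ledger long after its purchase, when that ledger has become expensive for it. We avoid this by charging the growth of each ledger to its members in their order of \emph{purchase}, whatever their order of entry.

For a buyer $n$, let $\gamma_n=\max\{1,\ip{a_n}p\}\in[1,Q]$, evaluated on its arrival, so that its quote is $\nu s_n\gamma_n$. Let $z_n^r\in\mathbb R^C$ be the total booked load of the buyers of rank at most $r$, just after $n$ is booked. Let $\cB_r$ be the set of buyers whose current rank is at least $r$. Put $\beta_0=1$, and $\beta_r=Q$ for $r\ge1$.

\begin{proposition}\label{prop:mass}
Suppose that $\cE$ holds, and that at the end of some round the total booked load of each resource is at most $1$. Then at that time, for every $r\le h$ and every buyer $n$ so far,
\begin{align}
\sum_ca_n^c\,(z_{n,c}^r/L_r)^\kappa&\le16\beta_r\gamma_n,\label{norm}\\
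\|w^r\|_1&\le A\beta_r\sum_{i\in\cB_r}\sigma_i\gamma_i.\label{mass}
\end{align}
\end{proposition}
\begin{proof}
For $j\ge-\kappa h$ we have $\tau_{r,j}-\tau_{r,j-1}\ge2^{-3h-7}/\kappa=64/A\ge2Q^{-5}$. Also $\sigma_n\le Q^{-17}$. Hence, on $\cE$, every test of $(r,c,j)$ satisfies
\begin{equation}\label{test}
y_c^r\ge\tau_{r,j-1}\ \text{ if the sensor trips},\qquad y_c^r+\sigma_n\le\tau_{r,j+1}\ \text{ if it does not}.
\end{equation}
At the top level $\tau_{r,j-1}>1$, so no top-level sensor has tripped.

\emph{Proof of \eqref{norm}.} Consider the start of round $n$, and let $j$ be the lowest level at which $(r,c,j)$ has not tripped. We claim that $y_c^r+\sigma_n\le\tau_{r,j+1}$. For $n=1$ this is clear. Otherwise the sensor was tested in round $n-1$, and since that test only ledgers $r'\ge r$ have changed their prices. So no buyer has entered rank $r$ since then, and the claim follows from \eqref{test}.

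If $j=-\kappa h$ then $2^{j+1}\le2/C$. Otherwise level $j-1$ has tripped, and $2^{j+1}\le4w_c^r$. In both cases
\[
\big((y_c^r+\sigma_n)/L_r\big)^\kappa\le4w_c^r+2/C.
\]
Define the seminorm $\|y\|_{(n)}=(\sum_ca_n^c|y_c|^\kappa)^{1/\kappa}$. Since $\ip{a_n}{p^r}\le\gamma_n$, \eqref{good} gives
\[
\|y^r+\sigma_n\mathbf 1\|_{(n)}^\kappa\le L_r^\kappa(8\gamma_n+6)\le16\gamma_nL_r^\kappa .
\]
Coordinatewise, $z_n^r\le\sum_{r'\le r}(y^{r'}+\sigma_n\mathbf 1)$. By Minkowski's inequality, $\|z_n^r\|_{(n)}\le(16\gamma_n)^{1/\kappa}\sum_{r'\le r}L_{r'}$. The last sum equals $L_0$ if $r=0$, and is always at most $2L_r$. This proves \eqref{norm}.

\emph{Proof of \eqref{mass}.} Fix $c$, and let $M$ be the largest value that $y_c^r$ has taken so far. If $j$ is the highest tripped level, then $w_c^r\le2^{j+1}$ and $M\ge\tau_{r,j-1}$. So $w_c^r\le4(M/L_r)^\kappa$, which is also true if no level has tripped.

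Take a moment at which $y_c^r=M$, and list the buyers that had rank $r$ at that moment in their order of arrival. All of them belong to $\cB_r$. For $i$ in the list, let $Y_i$ be the load on $c$ of the listed buyers up to and including $i$. Ranks never decrease, so these buyers had rank at most $r$ when $i$ was booked. Thus $Y_i\le z_{i,c}^r$. Telescoping along the list gives
\[
M^\kappa\le\sum_{i\text{ listed}}\kappa\sigma_ia_i^cY_i^{\kappa-1}\le\kappa\sum_{i\in\cB_r}\sigma_ia_i^c(z_{i,c}^r)^{\kappa-1}.
\]
For $x\ge0$ we have $x^{\kappa-1}\le2^h(x^\kappa+1/C)$, as one sees by separating the cases $x\ge2^{-h}$ and $x<2^{-h}$. Summing over $c$ and using \eqref{norm},
\[
\|w^r\|_1\le\frac{4\kappa}{L_r}\sum_{i\in\cB_r}\sigma_i\sum_ca_i^c(z_{i,c}^r/L_r)^{\kappa-1}\le\frac{68\kappa2^h}{L_r}\,\beta_r\sum_{i\in\cB_r}\sigma_i\gamma_i .
\]
Finally, $68\kappa2^h/L_r\le68\kappa2^{3h+6}\le A$.
\end{proof}

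\begin{proposition}\label{prop:load}
On $\cE$, at the end of every round, the total booked load of each resource is at most $3/8$. Moreover $\|p\|_1\le5AW$, where $W=\sum_{n\in\cB_0}\sigma_n\gamma_n$.
\end{proposition}
\begin{proof}
We use induction on the round. One round adds at most $Q^{-17}$ to a booked load. So all booked loads are at most $1$, and Proposition \ref{prop:mass} applies.

Put $V_r=\sum_{n\in\cB_r}\sigma_n$. Every $a_n$ has a coordinate equal to $1$, so $V_0\le C$ and $W\le QC$. A buyer in $\cB_{r+1}$ has $\ip{a_n}{p^r}>Q^8$. Therefore
\begin{equation}\label{markov}
Q^8V_{r+1}\le\sum_{n\in\cB_0}\sigma_n\ip{a_n}{p^r}\le\|p^r\|_1\qquad(0\le r\le h).
\end{equation}
By \eqref{good} and \eqref{mass}, $\|p^0\|_1\le2AW+1$. For $r<h$, the same two inequalities together with \eqref{markov} give
\[
\|p^{r+1}\|_1\le2AQ^2V_{r+1}+1\le\frac{\|p^r\|_1}{4Q}+1.
\]
Hence
\begin{equation}\label{decay}
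\|p^r\|_1\le2AW(4Q)^{-r}+2\qquad(0\le r\le h).
\end{equation}

Summing \eqref{decay} gives $\|p\|_1\le4AW+2(h+1)$. If no sensor has tripped, then $p=0$. Otherwise \eqref{test} shows that $W\ge V_0\ge2^{-3h-7}$, so $AW\ge64\kappa\ge2(h+1)$. In both cases $\|p\|_1\le5AW$.

It remains to bound the loads. From \eqref{markov}, \eqref{decay} and $W\le Q^{h+1}$ we get $V_{h+1}\le(2AQ+2)/Q^8\le1/8$. Fix a resource $c$. The buyers with $a_n^c<1/(8C)$ book at most $V_0/(8C)\le1/8$ on it. If there are other buyers, let $n$ be the last of them. Those among them that had rank $h+1$ when $n$ was booked contribute at most $V_{h+1}\le1/8$. By \eqref{norm}, the rest contribute at most
\[
z_{n,c}^h\le L_h(8C\cdot16Q^2)^{1/\kappa}\le L_h(Q^{h+3})^{1/\kappa}=1/8.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Under assumption \eqref{assume}, \LaPS\ never exceeds a capacity and is $(\eps,\delta)$-jointly private. The privacy guarantee includes the price history and the payments of the other tenants. The competitive ratio is at most $c_1\,2^{c_1\lambda}\log(C\theta)$, where $c_1$ is an absolute constant.
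\end{theorem}
\begin{proof}
Step 3 enforces the capacities. The prices and bookings do not depend on the lottery. Condition on them, and suppose that $\cE$ holds. The demand of the lottery winners for a given resource is a sum of independent variables in $[0,1/B]$. Its mean is the booked load, which is at most $3/8$. By the exponential Markov inequality, it exceeds $1-1/B$ with probability at most
\[
\exp\big(\tfrac38(e-1)B-B+1\big)\le e^{-B/4}\le\frac{\delta}{16C},
\]
where we used $B\ge\Lambda>11$. So, except with conditional probability $\delta/16$, the winners leave room for one more slice on every resource.

\emph{Privacy.} Suppose first that every winner is served, with no capacity check. The outcomes and payments of the tenants other than $n$ are then functions of the price history, their own types and independent coins. By Proposition \ref{prop:priv}, these outcomes, payments and prices together are $(\eps,\delta/3)$-close on two sequences that differ at $n$. This is the billboard argument of \cite{hhrrw}. On either sequence, the capacity check changes the execution with probability at most $\delta/8$. So \LaPS\ is jointly private with additive term $\delta/3+(1+e)\delta/8\le\delta$.

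\emph{Welfare.} Buyers can afford their quotes, so $\nu W\le\rho U$. On $\cE$, Propositions \ref{prop:dual} and \ref{prop:load} give $\Theta_\nu\le(1/\rho+5A)\rho U$. A buyer's coin is independent of the earlier coins, so on $\cE$ each buyer is served with conditional probability at least $\rho/2$. Since $\Pr[\cE]\ge1/2$, the expected welfare given $\nu$ is at least $\Theta_\nu/(4(1/\rho+5A))$. Averaging over $\nu$ bounds the competitive ratio by
\[
4G(1/\rho+5A)=O\big((\kappa+\log\theta)(1/\rho+8^h)\big).
\]

Now $\kappa=O(\log C)$. By \eqref{kappa}, $\kappa\ge\sqrt{\log C}$ and $\kappa\ge\min\{\log C,\frac1{19}\log b\}$, so $h\le2+19\lambda$. If $\rho<1$ then $\log b<17\kappa$, which forces $\kappa=\max\{16,\lceil\sqrt{\log C}\rceil\}$. In that case $\log b=O(\sqrt{\log C})$, so $\kappa=O(\lambda)$ and $1/\rho\le Q^{17}=2^{O(\lambda)}$. The stated bound follows.
\end{proof}

\subsection{A Lower Bound for All Private Algorithms}\label{sec:lower}

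We now show that the repeated doubling in \LaPS\ cannot be avoided. Fix any $(\eps,\delta)$-jointly private online algorithm. Apart from the notation of Sec.\ \ref{sec2} and \eqref{lambda}, the symbols below are local to this subsection.

\medskip\noindent\textbf{Instances as set systems.}
We identify a resource with the set of tenants that request it. A \emph{system} is a multiset $\cH$ of subsets of $[N]$, at most $C$ of which are non-empty. To run the algorithm on $\cH$, assign the non-empty members to distinct resources uniformly at random. A tenant demands $1/B$ of each resource whose set contains it, and has value $1/B$. A tenant that lies in no set is null. Let $X_1,\dots,X_N$ be the resulting decisions, and put $g=\lceil1/\eps\rceil$. Two properties will be used.

\begin{itemize}
\item[(O)] The law of $(X_1,\dots,X_t)$ depends only on the multiset of non-empty traces $S\cap[t]$, $S\in\cH$.
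\item[(P)] Let $T$ be a set of at most $g$ tenants, and let $Y\in[0,1]$ be a function of the decisions outside $T$. Then $\E Y\le e^2\,\E'Y+8g\delta$, where $\E'$ refers to the system $\{S\setminus T:S\in\cH\}$.
\end{itemize}
Property (O) holds because the algorithm is online and the names of the resources are random. For (P), keep the names fixed, make the tenants of $T$ null one at a time, and use $g\eps\le2$.

\medskip\noindent\textbf{The construction.}
Fix integers $D\ge1$, $K\ge0$ and $\ell\ge1$. For $0\le k\le K$ put
\[
n_k=2^kDB,\qquad q=\lceil n_K/g\rceil,\qquad m=(q+1)\ell .
\]
A \emph{pattern} of depth $k$ is any multiset $\cF$ of subsets of $[n_k]$. For each pattern we define a random multiset $\cG_k(\cF)$ of subsets of a block of $2m^kn_k$ consecutive tenants. Each position in the block has a fixed \emph{role} in $[n_k]$, and each role is held by $2m^k$ tenants. The construction also produces a random map $\phi$ that selects one tenant $\phi(t)$ of each role $t$. The multiset $\cG_k(\cF)$ always contains the \emph{planted copy} $\phi(\cF)=\{\phi(S):S\in\cF\}$.

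\emph{Depth $0$.} This is a form of the classical halving instance \cite{anr,bn}. Identify $[n_0]$ with $[D]\times[B]$. The tenants are the triples $(p,o,i)\in[D]\times\{0,1\}\times[B]$, arriving in lexicographic order. Tenant $(p,o,i)$ has role $(p,i)$, and we call $p$ its phase. Draw $\chi\in\{0,1\}^D$ uniformly. For each $S\in\cF$ and each $w\in\{0,1\}^D$, include the set
\[
S_w=\{(p,w_p,i):\ (p,i)\in S,\ \ w_{p'}=\chi_{p'}\text{ for all }p'<p\}.
\]
Put $\phi(p,i)=(p,\chi_p,i)$. Then $S_\chi=\phi(S)$.

\emph{From depth $k$ to depth $k+1$.} Write $n=n_k$. Split each $S\in\cF$ into $S^-=S\cap[n]$ and $S^+=\{t\in[n]:n+t\in S\}$. Define two patterns of depth $k$:
\[
\cF^+=\{S^+:S\in\cF\},\qquad\cF^-=\ell\text{ copies of }\{S^-\cap[ag]:S\in\cF,\ 0\le a\le q\}.
\]
Thus $|\cF^+|=|\cF|$ and $|\cF^-|=m|\cF|$. Make the following choices independently.
\begin{enumerate}
\item Lay down $m$ samples of $\cG_k(\cF^-)$ on consecutive blocks, with maps $\phi_1,\dots,\phi_m$. These are the \emph{early copies}.
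\item After them, lay down $m$ samples of $\cG_k(\cF^+)$, with maps $\psi_1,\dots,\psi_m$. These are the \emph{late copies}.
\item Draw $I\in[m]$ uniformly.
\item Draw labels $u=(u_1,\dots,u_m)$ uniformly among the sequences in which each of $0,\dots,q$ occurs exactly $\ell$ times.
\end{enumerate}
Remove the planted copy from early copy $I$ and from every late copy. In their place insert the \emph{glued sets}
\begin{equation}\label{glue}
\phi_I\big(S^-\cap[u_jg]\big)\ \cup\ \psi_j(S^+),\qquad S\in\cF,\ j\in[m].
\end{equation}
The result is $\cG_{k+1}(\cF)$. Early tenants keep their roles, and a late tenant of role $t$ receives role $n+t$. Finally, draw $J$ uniformly from $\{j:u_j=q\}$, and put $\phi(t)=\phi_I(t)$ and $\phi(n+t)=\psi_J(t)$ for $t\in[n]$. Since $qg\ge n$, the glued sets with $j=J$ form $\phi(\cF)$.

The early parts of the glued sets form exactly the multiset $\phi_I(\cF^-)$, whatever $u$ is. Likewise, their parts in late copy $j$ form $\psi_j(\cF^+)$. So \emph{gluing does not change the non-empty traces on any single copy}. The prefixes $[u_jg]$ are the columns of a Boneh--Shaw fingerprinting code \cite{bs}.

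\begin{proposition}\label{prop:size}
Every outcome of $\cG_k(\cF)$ has the following properties.
\begin{enumerate}
\item It has at most $2^D(2m^2)^k|\cF|$ members.
\item Some set of $(2m-1)^kDB$ tenants meets every member in at most $B$ elements.
\item If $[n_k]\in\cF$, then every tenant of the block lies in some member.
\end{enumerate}
\end{proposition}
\begin{proof}
At depth $0$, parts 1 and 3 are immediate. For part 2, take the $DB$ tenants outside the image of $\phi$. A set $S_w$ contains such tenants only in the first phase at which $w$ differs from $\chi$.

For the inductive step, part 1 follows from $m|\cF^-|+m|\cF^+|\le2m^2|\cF|$. For part 2, take the union of the inductively given sets over the $2m-1$ copies other than early copy $I$. Outside that copy, each member is either empty or equal to a member of a single copy. For part 3, note that $[n_{k+1}]\in\cF$ implies $[n_k]\in\cF^-$ and $[n_k]\in\cF^+$.
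\end{proof}

The next proposition is the core of the lower bound. Whatever the pattern is, the algorithm accepts a planted tenant at nearly the same rate as a typical tenant of that role. Let $\bar X_t$ be the average decision over the tenants of role $t$, and put
\[
\eta=q\big(11/\sqrt\ell+8g\delta\big).
\]

\begin{proposition}\label{prop:plant}
Let $\cF$ be a pattern of depth $k\le K$. Place $\cG_k(\cF)$ after an arbitrary fixed system on earlier tenants, called the context, and suppose that the union is always a system. Then, for every role $t$,
\[
\big|\E X_{\phi(t)}-\E\bar X_t\big|\le2k\eta .
\]
\end{proposition}
\begin{proof}
Let $k=0$ and $t=(p,i)$. The traces up to the end of phase $p$ depend only on $\chi_1,\dots,\chi_{p-1}$. By (O), the decisions in phase $p$ are independent of $\chi_p$. Hence $\E X_{\phi(t)}=\E\bar X_t$.

Assume the claim at depth $k$, for all patterns and all contexts. Consider depth $k+1$, and let $t\in[n]$, where $n=n_k$.

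\emph{The early role $t$.} Up to the end of the last early copy, the non-empty traces are those of the context and of the $m$ early copies before gluing. They do not depend on $I$ or $u$. By (O), given the early copies and their maps, the early decisions are independent of $I$. Therefore
\[
\E X_{\phi(t)}=\frac1m\sum_{i=1}^m\E X_{\phi_i(t)}.
\]
For each $i$, condition on the copies before copy $i$ and regard them as part of the context. By (O), the tenants after copy $i$ can be ignored. The induction hypothesis shows that $\E X_{\phi_i(t)}$ is within $2k\eta$ of the expected average decision of role $t$ in copy $i$. Averaging over $i$ proves the claim for this role.

\emph{The late role $n+t$.} Let $f_j=X_{\psi_j(t)}$, and let $\bar f_j$ be the average decision of the tenants of role $n+t$ in late copy $j$. For $0\le a\le q$ put
\[
F_a=\frac1\ell\sum_{j:\,u_j=a}f_j,\qquad\bar F_a=\frac1\ell\sum_{j:\,u_j=a}\bar f_j .
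\]
The system does not depend on $J$, so
\begin{equation}\label{late1}
\E X_{\phi(n+t)}=\E F_q,\qquad\E\bar X_{n+t}=\frac1{q+1}\sum_{a=0}^q\E\bar F_a .
\end{equation}

We first treat label $0$. Condition on $u$ and $I$, take any $j$ with $u_j=0$, and condition also on all copies before late copy $j$. By \eqref{glue}, no member joins copy $j$ to another copy. So copy $j$ is a fresh sample of $\cG_k(\cF^+)$ placed after a fixed context. By (O) and the induction hypothesis, the conditional means of $f_j$ and $\bar f_j$ differ by at most $2k\eta$. Hence
\begin{equation}\label{late2}
|\E F_0-\E\bar F_0|\le2k\eta .
\end{equation}

Next we compare consecutive labels $a-1$ and $a$. Condition on $I$ and on all $2m$ copies with their maps, before gluing. The labels $u$ remain uniform. Let
\[
T=\phi_I\big(\{t'\in[n]:(a-1)g<t'\le ag\}\big).
\]
This is a set of at most $g$ early tenants. For each fixed $u$, the quantity $|F_a-F_{a-1}|\in[0,1]$ is a function of the late decisions. Applying (P) and averaging over $u$,
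\[
\E|F_a-F_{a-1}|\le e^2\,\E'|F_a-F_{a-1}|+8g\delta ,
\]
where $\E'$ refers to the system with $T$ deleted.

Once $T$ is deleted, the labels $a-1$ and $a$ produce the same set in \eqref{glue}. The system then depends on $u$ only through the sequence $\tilde u$ in which these two labels are merged. Given $\tilde u$ and all decisions, the $2\ell$ indices with the merged label are therefore split uniformly into two halves. Thus $F_a-F_{a-1}=\frac1\ell\sum_j\varsigma_jf_j$, where the sum runs over these $2\ell$ indices and the $\varsigma_j$ are uniformly random balanced signs. Distinct signs are negatively correlated and $f_j\in[0,1]$, so $\E'(F_a-F_{a-1})^2\le2/\ell$. We conclude that
\[
\E|F_a-F_{a-1}|\le e^2\sqrt{2/\ell}+8g\delta\le\eta/q .
\]
The same argument applies to $\bar F$. Summing over consecutive labels gives
\begin{equation}\label{late3}
|\E F_q-\E F_0|\le\eta,\qquad|\E\bar F_a-\E\bar F_0|\le\eta\quad(0\le a\le q).
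\end{equation}
Together, \eqref{late1}--\eqref{late3} give $|\E X_{\phi(n+t)}-\E\bar X_{n+t}|\le2(k+1)\eta$.
\end{proof}

We now plant a single resource that is requested far beyond its capacity. To protect this resource, the algorithm must turn away almost everyone.

\begin{theorem}\label{thm:lower}
Let $b=\eps B\ge2$, $N\ge BC$ and $\delta\le1/(BC)$. Every $(\eps,\delta)$-jointly private online algorithm has competitive ratio at least
\[
\tfrac1{64}\,2^{\lambda/30}\log C .
\]
This holds already when every demand lies in $\{0,1/B\}$ and every non-null tenant has value $1/B$. It holds even if each capacity constraint need only be satisfied in expectation.
\end{theorem}
\begin{proof}
Choose
\[
D=\big\lfloor\tfrac12\log C\big\rfloor,\qquad K=\lfloor\lambda/30\rfloor,\qquad\Gamma=2^KD,\qquad\ell=(22q\Gamma^2)^2 .
\]
Here $n_K=\Gamma B$, and $q=\lceil\Gamma B/g\rceil$ does not depend on $\ell$. We first check that
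\begin{equation}\label{check}
2^D(2m^2)^K\le C\qquad\text{and}\qquad2K\eta\,\Gamma\le1 .
\end{equation}
Both inequalities are trivial if $K=0$. Suppose that $K\ge1$, so that $\log C\ge900$. Since $q+1\le\Gamma b+2\le2\Gamma b$, we have $m\le2^{12}\Gamma^7b^3$. Using both terms of the minimum in \eqref{lambda},
\[
K\log(2m^2)\le K(25+14\log\log C)+14K^2+6K\log b\le(0.19+0.02+0.2)\log C .
\]
This gives the first inequality. For the second, $b\ge2$ implies $g\le B$, so $qg\le2\Gamma B$. Also $32\Gamma^3\le C$. Hence
\[
\eta\le\frac1{2\Gamma^2}+\frac{16\Gamma}C\le\frac1{\Gamma^2},
\]
and $2K\le\Gamma$ completes the proof of \eqref{check}.

Run the algorithm on $\cG_K(\cF)$ with the one-member pattern $\cF=\{[n_K]\}$ and the empty context. By Proposition \ref{prop:size} and \eqref{check}, at most $C$ resources are used. The block has $2D(2m)^KB\le BC\le N$ tenants, none of them null. The remaining rounds are null. Since $K\le m$, the offline optimum serves at least
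\[
(2m-1)^KDB\ge\tfrac12m^K\Gamma B
\]
tenants of the block.

All the tenants $\phi(1),\dots,\phi(n_K)$ request one common resource. Its capacity constraint gives $\sum_t\E X_{\phi(t)}\le B$. By Proposition \ref{prop:plant} and \eqref{check}, the expected number of tenants of the block that the algorithm serves is
\[
2m^K\sum_{t=1}^{n_K}\E\bar X_t\le2m^K(B+2K\eta\,\Gamma B)\le4m^KB .
\]
All these tenants have the same value. The random instance is independent of the algorithm's coins, so some fixed arrival sequence forces a ratio of at least $\Gamma/8$. Finally, $2^K\ge2^{\lambda/30}/2$ and $D\ge(\log C)/4$.
\end{proof}

Moderate over-provisioning does not remove the obstacle. Suppose that an algorithm may use $\beta\ge1$ times the capacity available to the optimum. Keeping each of its acceptances independently with probability $1/\beta$ preserves joint privacy and restores the constraints in expectation. So $\beta$ times its ratio is still at least the bound of Theorem \ref{thm:lower}.

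\subsection{The Optimal Competitive Ratio}

\begin{theorem}\label{thm:main}
Let $N\ge BC$ and $\delta\le1/(BC)$, and assume \eqref{assume}. Then
\[
\tfrac1{64}\,2^{\lambda/30}\log C\ \le\ \alpha^\star\ \le\ c_1\,2^{c_1\lambda}\log(C\theta).
\]
In particular, if $C\to\infty$ under these assumptions and $\theta\le C^{O(1)}$, then:
\begin{enumerate}
\item $\alpha^\star=O(\log C)$ if and only if $\eps B\ge C^{\Omega(1)}$;
\item $\alpha^\star=(\log C)^{O(1)}$ if and only if $\eps B\ge C^{\Omega(1/\log\log C)}$;
\item $\alpha^\star=2^{\Theta(\sqrt{\log C})}$ whenever $\eps B\le2^{\sqrt{\log C}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption \eqref{assume} implies $b\ge2$, so Theorems \ref{thm:upper} and \ref{thm:lower} both apply. By \eqref{lambda}, the three conditions on $\eps B$ are equivalent to $\lambda=O(1)$, $\lambda=O(\log\log C)$ and $\lambda=\sqrt{\log C}$, respectively.
\end{proof}

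\section{Related Works}\label{sec5}

Exponential prices for online admission control go back to Awerbuch, Azar and Plotkin \cite{aap}. Buchbinder and Naor \cite{bn} developed the primal-dual treatment, and Bartal, Gonen and Nisan \cite{bgn} studied posted prices at small capacity. Production costs are treated in \cite{tan}, multidimensional knapsacks in \cite{omkp}, and slicing in \cite{dpos}. We take the model and the question from \cite{dpos}, but use none of its theorems. Potentials based on powers of the load are familiar from $\ell_p$ load balancing \cite{lp}. Random rounding of growing weights is familiar from online set cover \cite{aaabn}.

Joint differential privacy is due to Kearns et al.\ \cite{kpru}. Hsu et al.\ \cite{hhrrw,hhrw} obtained it for offline allocation by publishing private prices. Huang and Zhu \cite{hz18,hz19} showed that a supply of order $\sqrt C/\eps$, up to logarithmic and accuracy factors, suffices for near-optimal offline packing. They also treated random arrival order. Their lower bound uses agents who accept any bundle containing half of the resources.

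For adversarial order, Blum et al.\ \cite{bmss} applied private counters \cite{dnpr,css} to resource-sharing games in which each player's total demand is at most one. The closest work is that of Yang et al.\ \cite{ppoa}. They obtain asymptotically optimal guarantees for private online allocation as the horizon and the budgets grow, and they prove a constant-factor impossibility under joint privacy. Their noise scales with the Euclidean norm of a demand, which can be $\sqrt C$ times its largest entry. Theorem \ref{thm:main} describes what happens when the budgets do not dominate the number of resources.

Deleting a record after it has contributed to a bounded number of positive tests is the technique of Kaplan, Mansour and Stemmer \cite{kms}. A related argument appears in the private set cover algorithm of Gupta et al.\ \cite{glmrt}. Proposition \ref{prop:priv} is a variant of these. Our setting adds the difficulty that a deleted tenant still occupies capacity, which the ledgers and Proposition \ref{prop:mass} address.

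Fingerprinting codes \cite{bs} became a standard source of privacy lower bounds through Bun, Ullman and Vadhan \cite{buv}. Hiding constant columns among permuted ones is used in \cite{buv,ptu}. Lower bounds that exploit irrevocable private outputs appear in \cite{jrss,clnss}. The comparison of consecutive labels in Proposition \ref{prop:plant} is the Boneh--Shaw argument, and one application of it gains only a factor of two. The new step is to state the planting for arbitrary patterns. The code of one level can then be planted as the pattern of the level below, and the factors multiply.

\section{Concluding Remarks}\label{sec6}

Under the assumptions of Theorem \ref{thm:main} and for polynomially bounded densities, hiding each tenant from the others multiplies the optimal competitive ratio of online slicing by $2^{\Theta(\lambda)}$, up to a constant factor. Privacy and a logarithmic ratio are compatible only when the capacity is polynomial in the number of resources. Decentralization costs at most a constant in the exponent, since the lower bound allows the MVNO to see every type while the upper bound uses posted prices.

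The results are asymptotic, and the constants in the two exponents are far apart. We do not propose \LaPS\ as a practical mechanism with these parameters. Three questions remain open. The first is the exact constant in the exponent. The second is the optimal ratio when $\theta$ is much larger than any polynomial in $C$, where our two bounds separate. The third concerns tenants who choose their demands after watching the prices. The lower bound still applies to them, but the analysis of \LaPS\ needs the sequence to be fixed in advance.

\end{document}
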